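# Chinese Restaurant Game: The Welfare Cost of Learning under Equal Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who choose among shared resources one after another can learn from their predecessors, but they must also anticipate crowding by their successors. The Chinese restaurant game of Wang, Chen and Liu combines these two effects. We determine, up to a constant factor, how much welfare can be lost in this game when signals are publicly revealed and each table is shared equally. When table sizes are known, the loss is at most a factor of two. With imperfect signals and $N$ customers, we prove that the worst-case loss over pure subgame perfect equilibria is a factor $\Theta(N^{1/3})$, relative to a planner who sees the same signals. The loss can be caused entirely by learning. We construct restaurants in which every equilibrium has welfare $N$ without signals, while some equilibrium has welfare $O(N^{2/3})$ with them. The construction uses history-dependent strategies, and its numbers of tables, states and signal values grow with $N$.

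## I. Introduction

Whether better information leads to a better use of shared resources is a basic question in social learning. Consider users who select wireless channels in turn, each announcing a measurement. The measurements help later users to find a good channel. They also help later users to find the channel of an earlier user precisely when that channel is valuable. An early user may therefore avoid a promising idle channel for fear of the crowd that would follow.

Wang, Chen and Liu [1] introduced the **Chinese restaurant game** to study such decisions. Customers choose tables of unknown sizes in sequence, and each reveals a signal about the sizes. For perfect signals, [1] constructs a subgame perfect equilibrium whose grouping is also an equilibrium of the simultaneous game. The negative network externality thus balances the load. For imperfect signals, [1] gives a recursion for best responses, and the simulations in [2] report good overall performance. It is natural to hope that the balance survives under imperfect signals, at least up to a constant factor in welfare.

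We show that it does not, and we find the exact order of the loss. We use the utility $U(R,n)=R/n$ from the simulations of [1] and consider pure subgame perfect equilibria.

* For every signal distribution, every equilibrium obtains at least a fraction $1/(40N^{1/3})$ of the welfare of a planner with the same information (Theorem 4).
* For every large $N$, there is a restaurant with an equilibrium of welfare $O(N^{2/3})$, although every equilibrium has welfare $N$ when the signals are removed (Theorem 10).

As in [1], the example has identical customers, finitely many states, and signals that are independent and identically distributed given the state. It is an asymptotic construction with many tables, and it concerns the worst equilibrium.

Section II reviews related works, and Section III gives the system model. Section IV treats perfect signals. We prove the welfare guarantee in Section V and construct the matching example in Section VI. Section VII concludes.

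## II. Related Works

With a fixed common belief and simultaneous decisions, equal sharing gives a market sharing or covering game. Its price of anarchy is at most $2$ by the work of Vetta [3], Goemans *et al.* [4] and Gairing [5]. Nakajima [6] recently studied this game as a model of search with pooled information, and gave a direct proof of the sharp bound $2-1/N$ for any common posterior. In these bounds the belief does not change between decisions.

Paes Leme, Syrgkanis and Tardos [7] introduced the sequential price of anarchy. For identical players who each choose one known resource, subgame perfect outcomes are closely tied to Nash equilibria [1], [8], [9]. The closest lower bound to ours is due to Correa *et al.* [10], who showed that the sequential price of anarchy is unbounded in symmetric network routing. Their players choose overlapping paths. Here each player chooses a single table, and the loss is bounded unless learning takes place. Blum *et al.* [11] studied sequential resource sharing with player-specific choices, under greedy or undominated play.

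That information can be harmful is known from Hirshleifer [12] and from the informational Braess paradox [13]. Eyster *et al.* [14] studied observational learning when congestion is caused by predecessors. We know of no earlier unbounded welfare loss for the equal-sharing Chinese restaurant game, nor of a sublinear upper bound on that loss under imperfect signals.

Our example borrows three ideas. It sustains bad play by punishing the latest deviator, as in [10] and Abreu [15]. It amplifies an indifference at the end of the game, in the spirit of Benoît and Krishna [16]. It schedules information through Shamir's secret sharing [17].

## III. System Model

There are $N$ customers and finitely many tables. A state $\theta$ is drawn from a known prior on a finite set, and table $j$ has size $R_j(\theta)\ge0$. Given $\theta$, the signals $s_1,\dots,s_N$ are independent with a common distribution $f(\cdot\mid\theta)$ on a finite set. Customer $t$ observes $s_1,\dots,s_t$ and all earlier choices, and then chooses a table $x_t$. Her utility is
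$$u_t=R_{x_t}(\theta)/n_{x_t},$$
where $n_j$ is the final number of customers at table $j$. The vector of table counts at any moment is the *grouping*.

**Definition 1.** An *equilibrium* is a pure strategy profile in which every customer maximizes her conditional expected utility, after any earlier choices and any signals of positive probability.

Every subgame has an equilibrium, by backward induction.

**Definition 2.** The *welfare* of a profile is
$$W=\sum_t E[u_t]=E\Big[\sum_{j:\,n_j>0}R_j(\theta)\Big].$$
Let $\mathrm{OPT}$ be the largest welfare of any profile. The *sequential price of anarchy* is the supremum of $\mathrm{OPT}/W$ over all restaurants with $N$ customers and $\mathrm{OPT}>0$, and over all their equilibria.

## IV. Sequential Game with Perfect Signal: How Crowding Balances the Tables

We first record the familiar factor of two, for comparison. It also covers the game without signals, in which sizes can be replaced by their prior means.

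**Theorem 1.** *If the table sizes are known, every equilibrium satisfies $\mathrm{OPT}\le2W$.*

*Proof.* Give the $k$-th seat of table $j$ the value $R_j/k$. We claim:

$(*)$ If $k$ customers remain and at least $k$ free seats have value at least $v$, then each remaining customer obtains at least $v$.

By induction, the later customers obtain at least $v$ whatever the current customer does. She can take a seat of value at least $v$. Then either nobody joins her, or she receives the same utility as a later customer. This proves $(*)$.

Let $v$ be the largest size of a table that stays empty. If there is none, then $W=\mathrm{OPT}$. If customers $t+1,\dots,N$ each obtain at least $v$, their seats and the first seat of that empty table let us apply $(*)$ to customer $t$. By backward induction $W\ge Nv$, and so $\mathrm{OPT}\le W+Nv\le2W$. ∎

## V. Imperfect Signal Model: How Much Welfare Survives

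Fix an equilibrium with welfare $W$. Write $E_t$ for expectation given $s_1,\dots,s_t$, and set $E_{N+1}=E_N$. A quantity is *known at time $t$* if it is a function of these signals. Replacing $R_j$ by $E_N[R_j]$ changes no expected utility, so in this section sizes are known at time $N$.

If a largest table is still empty when the last customer moves, she takes a table of that size. Hence
$$E[\max_j R_j]\le W. \tag{1}$$

### A. Utility Guaranteed by a Set of Tables

Theorem 1 used the fact that a customer who is joined receives the utility of the joiner. We now apply this fact to many tables at once. For an occupied table $j$ and a history just before move $t$, let $v_j^t$ be the conditional expectation of $R_j/n_j$ under the equilibrium continuation. Time $N+1$ is the end of the game.

**Lemma 2.** *Fix a history just before move $t_0$ and a set $X$ of tables that are then empty. Let $t_0\le t_1\le N+1$, and let $\ell\ge1$ and $q\ge0$ be integers with $q\ge\lfloor(t_1-t_0-1)/\ell\rfloor$. Let $Z\in\mathbb R_+^X$ be known at time $t_1$. Suppose that, after every continuation to time $t_1$, each $j\in X$ with between $1$ and $\ell$ customers has $v_j^{t_1}\ge Z_j$.*

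*Then there are vectors $Y^t\in\mathbb R_+^X$, known at time $t$, with $Y^{t_1}=Z$, such that for $t_0\le t<t_1$:*

1. $Y^t\le E_t[Y^{t+1}]$ *coordinatewise;*
2. $\|Y^t\|_1\ge E_t\big[\|Z\|_1-q\|Z\|_\infty\big]$;
3. *after every continuation, customer $t$ has conditional expected utility at least $\|Y^t\|_\infty$.*

*Proof.* Working backward, let $y_t$ be the $(q+1)$-th largest coordinate of $E_t[Y^{t+1}]$, or zero if $|X|\le q$. Put
$$Y_j^t=\min\{E_t[Y_j^{t+1}],\,y_t\}.$$
Property 1 is immediate.

Let $\tau(y)$ be the sum of all but the $q$ largest coordinates of $y$. It is a minimum of linear functions and is therefore concave. Capping a vector at its $(q+1)$-th largest coordinate does not change $\tau$. Thus
$$\tau(Y^t)=\tau(E_t[Y^{t+1}])\ge E_t[\tau(Y^{t+1})].$$
Iterating gives property 2.

We prove property 3 by backward induction, together with the statement that $v_j^t\ge Y_j^t$ whenever $j\in X$ has between $1$ and $\ell$ customers. Before move $t<t_1$, at most $q$ tables of $X$ have $\ell$ or more customers. If $y_t>0$, some table $b\in X$ therefore has fewer than $\ell$ customers and $E_t[Y_b^{t+1}]\ge y_t$. By the induction hypothesis, choosing $b$ gives at least $y_t$. This proves property 3.

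Now let $j\in X$ have between $1$ and $\ell$ customers. If customer $t$ chooses $j$, then $v_j^t$ equals her expected utility, which is at least $y_t\ge Y_j^t$. Otherwise $v_j^t=E_t[v_j^{t+1}]\ge E_t[Y_j^{t+1}]\ge Y_j^t$. ∎

### B. The Welfare Guarantee

We apply Lemma 2 twice. The first application shows that, if welfare is low, most of the value is still spread over many tables near the end. The second shows that earlier customers cannot crowd all of these tables.

**Lemma 3.** *Let $1\le n\le N$, and let $X$ be a set of at most $n$ tables that is known at time $N-n+1$. Then*
$$\mu:=E\Big[\sum_{j\in X}R_j\Big]\le4\lceil n^{1/3}\rceil W.$$

*Proof.* Put $a=\lceil n^{1/3}\rceil$, $t_0=N-n+1$ and $T=N-a+1$. We may assume $\mu\ge2aW$. Let $X'$ and $X''$ be the tables of $X$ that are empty on the equilibrium path just before moves $t_0$ and $T$, respectively. Then $X''\subseteq X'$, and the expected total size of $X''$ is at least $\mu-W$.

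Apply Lemma 2 to $X''$ from time $T$ to time $N+1$, with $\ell=1$, $q=a-1$ and $Z_j=R_j$. Let $Y$ be the resulting vector at time $T$, extended by zero to $X'$. The equilibrium path is determined by the signals, so $Y$ is known at time $T$.

Property 1 gives $Y_j\le E_T[R_j]$. Properties 1 and 3 show that each of the last $a$ customers has expected utility at least $E\|Y\|_\infty$. Together with property 2 and (1), this yields
$$E\|Y\|_\infty\le W/a,\qquad E\|Y\|_1\ge\mu-aW. \tag{2}$$

Whatever the earlier choices, a table with at most $a$ customers just before move $T$ ends with at most $2a$. We may thus apply Lemma 2 to $X'$ from time $t_0$ to time $T$, with $\ell=a$, $q=a^2$ and $Z=Y/(2a)$. Since $|X'|\le n$, properties 2 and 3 and (2) give, for $t_0\le t<T$,
$$E[u_t]\ge\frac{E\|Y\|_1-a^2E\|Y\|_\infty}{2an}\ge\frac{\mu-2aW}{2an}.$$
The final bound also holds for the last $a$ customers, who each obtain at least $E\|Y\|_1/n$. Summing over these $n$ customers gives $W\ge(\mu-2aW)/(2a)$. ∎

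**Theorem 4.** *In the equal-sharing game with any signal distribution, every equilibrium satisfies $\mathrm{OPT}\le40N^{1/3}W$.*

*Proof.* Fix an optimal profile and count positions from the end. For each $i\ge0$ with $2^i<N$, let $X_i$ be the set of tables chosen by that profile at positions in $(2^i,2^{i+1}]$. This set has at most $2^i$ elements and is known at time $N-2^i+1$. Apply Lemma 3 to each $X_i$, and (1) to the last choice. We obtain
$$\mathrm{OPT}\le W+8W\sum_{2^i<N}2^{i/3}\le\Big(1+\frac{8N^{1/3}}{1-2^{-1/3}}\Big)W\le40N^{1/3}W.\qquad∎$$

## VI. Imperfect Signal Model: How Learning Keeps Tables Empty

We now construct an equilibrium in which most customers sit in parties of order $N^{1/3}$, although equally good tables stand empty.

A customer who takes an empty table can be punished in two ways. Later customers can join her directly. Alternatively, they can fill the neighboring tables, so that the last customers, who learn the valuable neighborhood, are driven to her table. The punishers must themselves be deterred from leaving.

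We combine the two punishments through public coins. Each stage of the construction inherits a threat from a rarer continuation. The rarest continuation is a lottery in which a severe threat is credible. The threat thereby reaches the start of the game, although the lottery almost never takes place.

### A. The Restaurant

Let $I$ be a large integer, and put $A=8^I$, $D=I^3$ and $Q=3I$. Constants in $O(\cdot)$ are absolute. In order of arrival, the customers form an *opening*, then *epochs* $i=0,\dots,I$, and then a *closing* of $A$ customers. Each epoch has *stages* $d=0,\dots,D-1$. Define
$$\ell_i=\frac{A}{4^{i+1}},\qquad m_{i,d}=\max\Big\{4A,\ \frac{A^2}{2^{\,i+\lfloor d/8\rfloor}}\Big\},$$
$$L_{i,d}=\Big\lceil\Big(2-\frac1{d+1}\Big)\ell_i\Big\rceil,\qquad \varepsilon_d=\frac1{8(d+2)^2}.$$
We also use $L_{i,D}$. Note that $L_{i,d}$ is nondecreasing in $d$, with $\ell_i=L_{i,0}\le L_{i,d}\le2\ell_i\le A/2$.

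The *heights* of stage $d$ of epoch $i$ are $1=h_0<h_1<\dots<h_c=L_{i,d}$, where
$$h_r=\min\{\lceil(1+\varepsilon_d)h_{r-1}\rceil,\ L_{i,d}\}.$$
The stage consists of *groups* $r=c,c-1,\dots,1$, in that order. Group $r$ has $m_{i,d}h_r$ customers.

**Lemma 5.** *For large $I$, epoch $i$ has at most $A/2$ groups and $O(\ell_iA^2/2^i)$ customers. In each of its stages,*
$$\frac7{8L_{i,d+1}}+\frac1{8h_{r-1}}<\frac1{h_r+1}\qquad(1\le r\le c). \tag{3}$$

*Proof.* Except at the last step, the heights grow by a factor of at least $1+\varepsilon_d$. Hence $c=O(I(d+2)^2)$ and $\sum_rh_r=O(\ell_i(d+2)^2)$. The epoch thus has $O(I^{10})$ groups and $O(\ell_i(A^2/2^i+AD^3))$ customers. Since $A^2/2^i\ge A^{5/3}$, the first assertion follows.

Write $h=h_{r-1}$. If $h\le\ell_i/8$, then $h_r+1\le3h$, and the left side of (3) is at most $15/(64h)$.

Otherwise $\varepsilon_dh\ge2$ for large $I$, because $\ell_i\ge2^{I-2}$. So $h_r+1\le(1+2\varepsilon_d)h$. Moreover,
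$$\frac h{L_{i,d+1}}\le\frac{L_{i,d}-1}{L_{i,d+1}}\le1-\frac1{2(d+1)(d+2)}\le1-4\varepsilon_d.$$
The left side of (3), multiplied by $h_r+1$, is therefore at most $(1+2\varepsilon_d)(1-\frac72\varepsilon_d)<1$. ∎

The epochs and the closing contain at most $C_0A^3$ customers, for a constant $C_0\ge1$. Given a large $N$, take the largest $I$ with $C_0A^3\le N$, and put the remaining customers in the opening. Then $N=\Theta(A^3)$.

**Tables.** There are $M$ *main tables*, where $M\in[8N,16N)$ is a power of two. A uniformly random main table $J$ has size $M$, and the others have size zero. A *cell* is a dyadic interval of main tables. A *block* is a cell of $4A$ tables.

Put $w_p=M(N/2)^p$. There are also $Q$ *pools* of $N\lceil w_Q\rceil$ tables each, and every pool is divided into *rooms* of $N$ tables. Let $J_p$ be a uniformly random table of pool $p$, and let $J_0=J$. If the coins below open the lottery, then $J_p$ has size $w_p$ for each $p$. In all other cases pool tables have size zero. All these random tables and all coins are independent.

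**Messages.** We define a public message for each customer. Messages not specified here are empty.

1. *Coins.* Stage $0$ of each epoch is *live*. After a live stage, the next message reports a coin that shows heads with probability $7/8$. Heads makes the next stage live. After tails, no further stage of that epoch is live. Heads after stage $D-1$ opens the lottery at once and cancels all later coins and closing messages.

2. *Lottery.* Starting with the customer who receives that last coin, phase $p=1,\dots,Q$ lasts for $2^{Q-p}$ customers. Its first message reveals $J_{p-1}$ and the room of $J_p$. The phases need $A-1$ customers, so they always fit.

3. *Closing.* If the lottery never opens, let $d_i$ be the last live stage of epoch $i$. For $k\le A/2$, the $k$-th customer from the end is told the cell containing $J$ of size
$$\rho_k=\min\{m_{i,d_i}:2\ell_i\ge k\}.$$
These cells are nested, and each is a union of blocks.

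**Signals.** Encode the messages $y_1,\dots,y_N$ in a large finite field $\mathbb F$. The state consists of the random tables, the coins, and polynomials $P_1,\dots,P_N$. Given the messages, the polynomials are independent, and $P_t$ is uniform among those of degree less than $t$ with $P_t(0)=y_t$. A signal is
$$(\xi,P_1(\xi),\dots,P_N(\xi)),\qquad \xi\text{ uniform in }\mathbb F\setminus\{0\}.$$
This is a restaurant in the sense of Section III.

Signals at $z$ distinct points determine $y_1,\dots,y_z$. For $t>z$, the observed values of $P_t$ are uniform whatever $y_t$ is. Thus each customer decodes one new message, unless her point repeats an earlier one. We call such a repetition a *stall*.

Stalls are public and independent of the state. Given any history, the probability of a future stall is at most $\delta=N^2/(|\mathbb F|-1)$. We take $\mathbb F$ so large that $\delta M\le1$ and that the finitely many strict inequalities involving $\delta$ below hold.

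All our strategies use the signals only through the stalls and the decoded messages. Given these, the rest of the signals says nothing about sizes, future messages or future stalls, so no customer can gain by using it.

A customer is *uninformed* if neither a cell nor the opening of the lottery has been decoded when she moves. Conditionally on her history, her expected utility at main table $j$ is
$$E[\,1/n_j\mid J=j\,]\le1. \tag{4}$$
At a pool table it is at most $1/N$. This is less than every utility that we assign to an uninformed customer, so such deviations need no further attention.

### B. Subgames of Informed Customers

A *plan* prescribes successive choices as functions of the signals, and may then hand over to an equilibrium of the remaining subgame. We repeatedly use the following principle: if each deviation from a plan has an equilibrium continuation under which it is unprofitable, then the plan is the path of an equilibrium. Indeed, each customer moves once, and different deviations lead to disjoint subgames.

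**Lemma 6.** *Consider any equilibrium of a subgame that starts when the first cell is decoded, and an integer $h\ge0$.*

*(a) If the block of $J$ starts with at least $A$ tables that have at most $h$ customers, then nobody joins a table that already has more than $h$ customers.*

*(b) Suppose that $J$ lies in a cell $C$ whose other tables each start with at least $h$ customers, and that the last $h$ customers know a cell contained in $C$. Then $J$ ends with at least $h$ customers.*

*Proof.* The tables in the current customer's cell have a common expected size $e>0$, and all other tables have size zero.

(a) Fix a block $B$ with the stated property. We show by backward induction, over all histories in the subgame, that a customer whose cell contains $B$ never joins a table with more than $h$ customers. Fewer than $A$ moves have been made in the subgame, so some $b\in B$ still has at most $h$ customers. If she chooses $b$ and $J=b$, then all later cells contain $B$, and $b$ ends with at most $h+1$ customers. She can thus obtain $e/(h+1)$. A table with more than $h$ customers gives at most $e/(h+2)$.

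(b) Let $J=j$. Suppose that $k\le h$ customers remain and that $j$ has $n$ customers, with $n+k=h$. Choosing $j$ gives at least $e/h$, while any other table gives at most $e/(h+1)$. So the current customer chooses $j$. The inequality $n+k\ge h$ holds when $k=h$, and is therefore preserved to the end. ∎

**Lemma 7.** *Consider a subgame that starts when the opening of the lottery is decoded.*

*(a) There is an equilibrium, called calm, in which nobody joins an occupied table.*

*(b) If no stall has occurred and $J$ is occupied, there is an equilibrium in which $J$ ends with more than $A/2$ customers unless a stall occurs.*

*Proof.* When the latest decoded phase is $p$, table $J_{p-1}$ has size $w_{p-1}$. Each table in the announced room has expected size $w_{p-1}/2$. Every other table has expected size at most $2w_{p-1}/N$.

(a) Let every customer take an empty table of largest expected size. The room always contains an empty table, so she obtains at least $w_{p-1}/2$. An occupied table gives at most that amount. She thus receives the most that any choice and any continuation could give her.

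(b) Put $\nu_p=2^{Q-p}+1$. We prove the following statement by downward induction on $p$. Suppose that phase $p$ starts, no stall has occurred, and $J_{p-1}$ is occupied. Then there is an equilibrium in which $J_{p-1}$ ends with at least $\nu_p$ customers unless a stall occurs, and in which nobody joins any other occupied table.

In the plan, customers join $J_{p-1}$ until it has at least $\nu_p$ customers or a stall occurs. Play is then calm. The phase has $\nu_p-1$ customers, which suffices. Each joiner obtains at least $w_{p-1}/\nu_p$. Since $N>2\nu_p$, only a deviation to a table $b$ in the announced room could be profitable. For $p=Q$ it is not, because $\nu_Q=2$.

For $p<Q$, follow that deviation by calm play, with one exception. If phase $p+1$ starts without a stall and $J_p=b$, use the equilibrium from the induction hypothesis. The intervening customers are never joined, so they receive their maximum, and this continuation is an equilibrium. Since $2\nu_{p+1}=\nu_p+1$, the deviator obtains at most
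$$\frac{w_{p-1}}2\Big(\frac1{\nu_{p+1}}+\delta\Big)=w_{p-1}\Big(\frac1{\nu_p+1}+\frac\delta2\Big)<\frac{w_{p-1}}{\nu_p}.$$
The case $p=1$ proves (b). ∎

### C. Punishment by Uninformed Customers

A punishment has an occupied main table $j$ as its *target*. It reserves a cell $C\ni j$ of at most $A^2$ tables. Some uninformed customers, called *workers*, perform the following tasks.

* *Filling to $h$.* If $j$ has fewer than $h$ customers, successive workers each take a least occupied table of $C\setminus\{j\}$, until all these tables have at least $h$ customers. Otherwise no worker is used.
* *Raising to $L$.* Successive workers join $j$ until it has at least $L$ customers.

Every punishment plan is completed by the same three rules.

1. Tasks stop at the first stall.
2. When the plan starts, $A$ empty *parking tables* are selected in each block outside $C$ that is at least half empty. Uninformed customers who are not working take distinct parking tables.
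3. Once a cell is decoded, any equilibrium is played. If the lottery opens, play is calm, with one exception: Lemma 7(b) is used when $J=j$, no stall has occurred, and no worker of this plan has joined $j$.

Blocks that are more than half occupied contain at most $2N$ tables in total. There are therefore at least $(M-2N-A^2)/4\ge N$ parking tables. Each block with parking tables retains $A$ empty tables while customers are uninformed.

By Lemma 6(a) with $h=0$, and by Lemma 7(a), a parked customer stays alone when her table is $J$. She obtains $1$, the maximum in (4). Hence only the workers need to be deterred from deviating.

To protect the workers, we keep the groupings nearly level within cells.

**Definition 3.** A grouping is *$(m,H,g)$-regular* if each cell of size $m$ has an integer *floor* $\phi\in[0,H]$ with two properties. At most one table of the cell has fewer than $\phi$ customers, and each block of the cell has at most $g$ tables with more than $\phi+1$ customers.

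**Lemma 8.** *Regularity is preserved by passing to a smaller cell size of at least $4A$, and by parking. Adding customers to one table increases $g$ by at most one. If $|C|=m$ and $h\le H$, then filling to $h$, stopped at any moment, preserves $(m,H,g)$-regularity.*

*Proof.* For the first three operations, keep the floors. For filling, suppose that some worker has moved. Let $\lambda\le h$ be the resulting minimum count on $C\setminus\{j\}$, and take $\phi'=\max\{\phi,\lambda\}$ as the new floor of $C$. If $\phi'=\phi$, no new table is below the floor. Otherwise only $j$ can be below it. Every table that received a worker has at most $\lambda+1$ customers. So a table above $\phi'+1$ was already above $\phi+1$. ∎

**Lemma 9.** *Let group $r$ of a live stage $d$ be the $\gamma$-th group of epoch $i$. Suppose that no stall has occurred, and that a customer of this group has just chosen a main table $j$, leaving an $(m_{i,d},\,L_{i,d}-1,\,A+2\gamma)$-regular grouping. Then some equilibrium continuation gives her less than $1/(h_r+1)$.*

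*Proof.* We use downward induction on $\gamma$ and omit the index $i$. Put $h=h_{r-1}$. Consider the following punishment with target $j$, whose reserved cell $C$ has size $m_d$.

* Group $r-1$ fills to $h$. If $r=1$, then $h=1$ and no worker is needed.
* If the coin after this stage shows heads and $d+1<D$, the first group of stage $d+1$ raises to $L_{d+1}$.

Both groups are large enough for their tasks. For the last group of the epoch the plan has no workers, which starts the induction.

*Utility at the target.* Suppose that $J=j$ and that no stall occurs. After heads, $j$ ends with at least $L_{d+1}$ customers, by raising or, when $d+1=D$, by Lemma 7(b).

After tails, $j$ ends with at least $h$ customers. This is clear if it already has that many. If a later epoch opens the lottery, it follows from Lemma 7(b). In the remaining case the filling is completed and $d_i=d$. The last $2\ell_i\ge h$ customers then know a cell contained in $C$, so Lemma 6(b) applies.

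By (3) and (4), the customer obtains at most
$$\frac7{8L_{d+1}}+\frac1{8h}+\delta<\frac1{h_r+1}.$$

*Utility of a filling worker.* If there is such a worker, the initial floor of $C$ is less than $h$. Otherwise $j$ would be the only table below the floor, and there would be nothing to fill. So each block of $C$ initially has at most $A+2\gamma\le2A$ tables with more than $h$ customers. Filling creates no further such table, and raising creates at most one. Each block of $C$ therefore retains at least $A$ tables with at most $h$ customers while customers are uninformed.

If the worker's table is $J$, it ends with at most $h+1$ customers, by Lemma 6(a) or by calm play. She obtains at least $1/(h+1)$.

*Utility of a raising worker.* By Lemma 8, all groupings formed by uninformed customers under the plan are $(m_d,L_d-1,A+2\gamma+1)$-regular. The block of $j$ therefore retains at least $A$ tables with at most $L_d\le L_{d+1}$ customers. Since a worker has joined $j$, any lottery is calm. With Lemma 6(a), this shows that she obtains at least $1/(L_{d+1}+1)$.

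*Deviations by workers.* In both cases, a worker whose group has height $h'$ obtains at least $1/(h'+1)$. Her group has index $\gamma'>\gamma$ and lies in a live stage $d'\in\{d,d+1\}$. No stall has occurred when she works. If she deviates to a main table, the grouping is $(m_{d'},L_{d'}-1,A+2\gamma')$-regular by Lemma 8. The induction hypothesis supplies a continuation in which she obtains less than $1/(h'+1)$. Hence the plan is the path of an equilibrium. ∎

### D. The Inefficient Equilibrium

**Theorem 10.** *For every sufficiently large $N$, there is an equal-sharing Chinese restaurant game with $N$ customers that has an equilibrium of welfare $O(N^{2/3})$, while every equilibrium of the same restaurant without signals has welfare $N$. Consequently, the sequential price of anarchy is $\Theta(N^{1/3})$.*

*Proof.* Use the restaurant above. It has at least $N$ tables of prior mean $1$ and none of larger mean. Without signals, $(*)$ shows that every customer obtains exactly $1$. In particular, $\mathrm{OPT}\ge N$ in the game with signals.

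*The plan.* Select $A$ parking tables in each block. Divide the opening into parties of $\ell_0-1$ customers, and each epoch $i<I$ into parties of $\ell_{i+1}-1$ customers. The last party of each segment may be smaller. While customers are uninformed and no stall has occurred, each party takes its own parking table. All other uninformed customers sit alone at unused parking tables. The lottery is calm, and any equilibrium is played once a cell is decoded.

*Incentives.* By Lemmas 6(a) and 7(a), no informed customer joins an occupied table. Those who sit alone obtain the maximum $1$. A party member whose next epoch is $i$ obtains at least $1/(\ell_i-1)$.

Suppose that she deviates to a main table $j$. Use the punishment with target $j$ that reserves the block of $j$, and in which the first group of epoch $i$ raises to $L_{i,0}=\ell_i$. If the lottery opens first, rule 3 invokes Lemma 7(b). In either case she obtains at most
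$$\frac1{\ell_i}+\delta<\frac1{\ell_i-1}.$$

The block of $j$ retains at least $A$ empty tables, so the raising workers obtain at least $1/(\ell_i+1)$. A deviation by one of them leaves at most $A+2$ tables per block with more than one customer. That grouping is regular with all floors zero, and Lemma 9 with $\gamma=1$ deters the deviation. The punishment, and hence the whole plan, is the path of an equilibrium.

*Welfare.* Let $G$ be the event that there is no stall and no lottery. It is independent of $J$. On $G$, the uninformed customers use a fixed set of tables. By Lemma 5, its cardinality is
$$O\Big(\frac N{\ell_0}+\sum_{i<I}\frac{\ell_iA^2}{2^i\ell_{i+1}}+\frac{\ell_IA^2}{2^I}+A\Big)=O(A^2).$$
Each of these tables has expected size $1$.

Given $G$ and the coins, the $k$-th customer from the end, for $k\le A/2$, finds $J$ with probability at most $1/\rho_k$. Moreover,
$$\sum_k\frac1{\rho_k}\le\sum_i\frac{2\ell_i}{m_{i,d_i}}.$$
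Stage $d$ of an epoch is live with probability at most $(7/8)^d$. Since $(7/8)2^{1/8}<1$, these customers contribute at most
$$M\sum_{i=0}^I\frac{2\ell_i2^i}{A^2}\sum_{d\ge0}\Big(\frac78\Big)^d2^{d/8}=O(M/A)=O(A^2).$$

The lottery has probability at most $(I+1)(7/8)^{I^3}$, and the total size of all tables is at most $(Q+1)w_Q=2^{O(I^2)}$. Its contribution tends to zero. Stalls without a lottery contribute at most $\delta M\le1$.

Therefore $W=O(A^2)=O(N^{2/3})$. The last assertion follows with Theorem 4. ∎

The loss does not depend on having tables of very different positive sizes. It also occurs in the many-table version of the available/unavailable scenario of [1].

**Corollary 11.** *For every sufficiently large $N$, there is an equal-sharing restaurant in which exactly one table has size $1$ and all others have size $0$, with the following properties. Without signals, every equilibrium finds the available table with probability at least $1/16$. With its imperfect signals, some equilibrium finds it with probability $O(N^{-1/3})$.*

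*Proof.* Let $g_0$ be the prior above. For large $N$,
$$V=E\Big[\sum_jR_j\Big]=M+o(1)\le16N.$$
Give the new state $(\theta,j)$ probability $g_0(\theta)R_j(\theta)/V$. In this state only table $j$ is available, and signals have distribution $f(\cdot\mid\theta)$. At each history, all conditional expected utilities are multiplied by one positive factor. Hence the equilibria are unchanged, both with and without signals. Welfare is divided by $V$, and it now equals the probability of finding the available table. ∎

## VII. Conclusion

We determined how far the efficiency of the perfect-signal Chinese restaurant game extends to imperfect signals. Under equal sharing and public signals, the worst-case welfare loss of a pure subgame perfect equilibrium rises from at most $2$ to $\Theta(N^{1/3})$. The same order of loss appears in comparison with the game in which nobody receives a signal, because future information makes it credible to crowd a customer who tries an empty table.

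The example uses $2^{O(\log^2N)}$ tables and a large signal alphabet, and its constants are far from practical. Its equilibrium also resolves indifferences according to the order of earlier choices, whereas the recursion in [1] conditions only on the grouping and the signals. It remains open whether the same loss can occur with a unique equilibrium, or with two states and binary signals.
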